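\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb E}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\Hy}[1]{$(\mathbf H_{#1})$}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title[Effective filtering over long times]{Effective Filtering over Long Times for
Multiscale Systems driven by L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it AMS Subject Classification (2020):} 60G35; 60H10, 60G51, 37D10.}
\thanks{{\it Keywords:} Slow-fast systems; random invariant manifolds; reduced filters;
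infinite time horizon; total variation; coupling.}

\begin{document}

\begin{abstract}
We study reduced filters for slow-fast systems with Lipschitz coefficients and a bounded
sensor function. The fast equation has a stable linear part, bounded nonlinear terms and
$\alpha$-stable noise, $1<\alpha<2$. First, for additive noise, a spectral gap and
independent observation noise, we show that Qiao's filter on the random invariant manifold
has error $O(\sqrt\e)$ on $C_b^1$ test functions, uniformly over all times after the initial
layer. Second, suppose that the slow noise has a nondegenerate additive part independent of
the observation noise. Then discarding and redrawing the fast variable at $N$ separated times
changes the filter by $O(\sqrt{N\e})$ in total variation, uniformly in time outside fixed
layers after these times. This needs no spectral gap and allows a class of multiplicative and
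correlated noises. Neither result assumes stability of the filter. Finally, examples show that
both orders are attained and that the nondegeneracy cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}

On a probability space $(\Omega,\mathscr F,\mQ)$ we study a signal $z=(u,v)$ in
$\mR^n\times\mR^m$ and an observation $w$ in $\mR^l$:
\begin{equation}\label{sys}
\left\{\begin{aligned}
du_t&=\e^{-1}\big(Au_t+U(z_t)\big)dt
 +\e^{-1/\alpha}\big(\sigma_1dL^\alpha_t+G_1(z_{t-})d\bar L^\alpha_t\big),\\
dv_t&=\big(Bv_t+V(z_t)\big)dt+\sigma_2dL_t+G_2(v_{t-})d\bar L_t+\Sigma\,dW_t,\\
dw_t&=H(z_t)dt+dW_t,\qquad w_0=0.
\end{aligned}\right.
\end{equation}
Here $L^\alpha,\bar L^\alpha$ are rotationally symmetric $\alpha$-stable processes with
$1<\alpha<2$, $L,\bar L$ are L\'evy processes, and $W$ is a standard Brownian motion. These
five processes and $z_0$ are independent. Further, $A,B,\Sigma$ are matrices, $\sigma_1\ne0$
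and $\sigma_2$ are real numbers, and $\e\in(0,1]$ separates the two time scales. For
$G_1=G_2=0$ this is the system of Qiao \cite{Q}, with $\Sigma W$ standing for the part of the
slow noise that is correlated with the sensor.

There are two classical ways to reduce such a signal. If the noise is additive and the decay
rate of $A$ exceeds the Lipschitz constant of $U$ (a spectral gap), the solutions approach an
$m$-dimensional random invariant manifold. See Schmalfu{\ss} and Schneider \cite{SS} and Fu,
Liu and Duan \cite{FLD}, and \cite{ZQD,Q} for L\'evy noise. The other way is averaging, which
Yang and Yin \cite{YY} recently carried out for multiplicative stable noise.

The filter $\Pi^\e_t$ is the conditional law of $z_t$ given $\cW_t=\sigma(w_s:s\le t)$. Qiao,
Zhang and Duan \cite{QZD} approximated it by a filter $\tilde\Pi^\e_t$ on the invariant
manifold. Their result was extended to stable noise in \cite{ZQD} and to Hilbert spaces in
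\cite{Q2}. The main theorem of \cite{Q} (Theorem 4.1 there) states that, for $p>1$ and a
constant $\mu>0$ determined by the gap,
\begin{equation}\label{old}
\mE|\Pi^\e_t(\Phi)-\tilde\Pi^\e_t(\Phi)|^p\le
C_T\|\Phi\|_{C_b^1}^p\big(e^{-4p\mu t/\e}+\e\big)^{1/4},\qquad t\le T.
\end{equation}
The constant obtained there is exponential in $T$. For the averaged filter of a smooth
diffusion, the order $\sqrt\e$ at a fixed time was proved by Imkeller et al.\ \cite{INPY}, and
with correlated noise by Beeson et al.\ \cite{BNP}. Zhang and Zhou \cite{ZZ} treat block
observations. All these estimates concern bounded time intervals. Robustness over infinite
intervals is usually derived from ergodicity or from stability of the filter, as in
\cite{BK,CvH}.

We assume neither ergodicity of the slow motion nor stability of the filter. Throughout, $A$ is
dissipative, the coefficients are Lipschitz, $U,G_1,H$ are bounded, and $u_0$ and $\bar L_1$
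are integrable. First, with additive noise, a spectral gap, $\Sigma=0$ and $u_0\in L^p$, we
replace \eqref{old} by
\[
\mE\sup_{t\ge\tau}\ \sup_{\|\Phi\|_{C_b^1}\le1}|\Pi^\e_t(\Phi)-\tilde\Pi^\e_t(\Phi)|^p
\le C\big(e^{-p\mu\tau/\e}+\e^{p/2}\big)
\]
for the same reduced filter (Theorem \ref{thA}). Second, suppose that $\sigma_2L$ has a
nondegenerate Gaussian part or stable-like small jumps. Let $\hat\Pi^\e$ be a filter which, at
$N$ times at least $\tau$ apart, keeps only its slow marginal and redraws the fast variable
from a law with bounded first moment. Our main result, Theorem \ref{thB}, gives
\[
\mE\sup_{t\in I}\|\Pi^\e_t-\hat\Pi^\e_t\|_{TV}^2\le C_\tau N\e,
\]
where $I$ is the whole half-line with a layer of length $\tau$ removed after each of these
times. No spectral gap is needed, and $G_1,G_2,\Sigma$ may be nonzero. Third, we show that
both orders are optimal, and that the second estimate can fail without slow noise.

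There are three reasons to consider $\hat\Pi^\e$. The initial point behind $\tilde\Pi^\e$
depends on the whole future of the noise, whereas the case $N=1$ gives, when the manifold
exists, a non-anticipating filter on it that is accurate for all bounded measurable test
functions. Periodic redrawing gives a closed recursion for probability measures on $\mR^m$,
valid up to times $o(1/\e)$. Finally, \cite[Section 6]{Q} asks for a reduction with
multiplicative noise, and this recursion provides one for the class \eqref{sys}.

Our method is to compare joint laws of signal and observation instead of unnormalized filters.
This idea goes back at least to Kleptsina, Liptser and Serebrovski \cite{KLS} and, for wrong
priors, to Clark, Ocone and Coumarbatch \cite{COC}. The main new ingredient is Theorem
\ref{thH}: changing the fast initial value moves the joint law of the observed path and the
final state by only $O(\e)$ in squared Hellinger distance. Its proof builds on known coupling
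devices, namely shifting a single jump (cf.\ \cite{Wa}) and contracting a concave function of
the distance \cite{HMS,Eb,LW}. The difficulty is that a difference in either component
immediately recreates one in the other, and for jump noise Girsanov's theorem cannot remove
the resulting drift. We handle this by an induction over dyadic time scales.

Section \ref{pre} contains the hypotheses and two general lemmas. Section \ref{red} treats the
signal and Section \ref{fil} the filters. The examples are in Section \ref{opt}, and Section
\ref{con} concludes.

The letters $c,C$ denote positive constants which may vary from line to line and never depend
on $\e$. We write $|z|=|u|+|v|$ and suppress the dependence of the processes on $\e$.

\section{Preliminaries}\label{pre}

This section states the hypotheses and prepares the tools on conditional laws and L\'evy
processes.

\subsection{Hypotheses}
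The coefficients and the law of $z_0$ do not depend on $\e$. We always assume:
\begin{itemize}
\item[\Hy1] $\langle Ax,x\rangle\le-\gamma|x|^2$ for some $\gamma>0$ and all $x$.
\item[\Hy2] $U,V,G_1,G_2,H$ are globally Lipschitz, $U,G_1,H$ are bounded, and
$\mE|u_0|+\mE|\bar L_1|<\infty$.
\end{itemize}
The next two conditions are assumed only where stated.
\begin{itemize}
\item[\Hy3] $G_1=G_2=0$, and the Lipschitz constant $L_U$ of $U$ is less than $\gamma$.
\item[\Hy4] $\sigma_2\neq0$, and one of the following holds: the Gaussian covariance of $L$
is invertible (we then put $\beta=2$), or the L\'evy measure of $L$ dominates
$c|y|^{-m-\beta}dy$ near $0$ for some $\beta\in(0,2)$.
\end{itemize}
Unlike \cite{Q}, we impose no condition on $B$ and no bound on $V$.

Let $Z$ be a L\'evy process in a filtration $(\mathscr F_t)$ with $\mE|Z_1|<\infty$, and let
$\phi$ be predictable and locally bounded. Then, for $t\le1$,
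\begin{equation}\label{int}
\mE\Big[\sup_{s\le t}\Big|\int_0^s\phi\,dZ\Big|\ \Big|\ \mathscr F_0\Big]\le
C\,\mE\Big[\Big(\int_0^t|\phi_s|^2ds\Big)^{1/2}\ \Big|\ \mathscr F_0\Big].
\end{equation}
Indeed, the drift and the large jumps contribute at most $C\int_0^t|\phi|\,ds$ in the mean.
The remaining local martingale $M$ satisfies $\mE\sup|M|\le C\,\mE\langle M\rangle^{1/2}$
\cite[Chapter 1, \S9]{LS}.

Apply \eqref{int} in the time scale $t/\e$ to each unit interval in the variation of constants
formula for $u$. The bounds form a geometric series, so
\begin{equation}\label{mom}
\mE|u_t|\le e^{-\gamma t/\e}\mE|u_0|+C,\qquad t\ge0.
\end{equation}

\subsection{Distances and conditional laws}
For probability measures put
\[
\|P-P'\|_{TV}=\sup_D|P(D)-P'(D)|,\qquad h(P,P')=1-\int\sqrt{dP\,dP'}.
\]
We use the standard properties of $h$. Its square root is a metric. It is jointly convex, does
not increase under Markov kernels, and is lower semicontinuous for weak convergence. Also
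$2h(P,P')$ is at most the relative entropy $D(P|P')$.

In the next lemma all random elements take values in Polish spaces. Inequalities like (iii) are
known, see \cite{Ja}.

\begin{lemma}\label{post}
{\rm(i)} If $dP'=R\,dP$ and $E_P[R|\cG]>0$, then for bounded $Y$
\begin{equation}\label{bayes}
E_{P'}[Y|\cG]-E_P[Y|\cG]=E_P\big[(R-1)\big(Y-E_{P'}[Y|\cG]\big)\,\big|\,\cG\big].
\end{equation}
Hence the two conditional laws of any random element differ by at most $E_P[|R-1|\,|\,\cG]$
in total variation.

{\rm(ii)} Let $t$ run through a countable set of times, and let $P,P'$ be equivalent on each
member of a filtration $(\cG_t)$. Then for any random elements $Z_t$,
\[
E_P\sup_t\|P(Z_t\in\cdot\,|\cG_t)-P'(Z_t\in\cdot\,|\cG_t)\|_{TV}^2\le64\,h(P,P').
\]

{\rm(iii)} Let $P,P'$ be two laws of a finite sequence $(\xi_j)$, and let $P_j,P_j'$ be the
kernels giving the law of $\xi_j$ from its predecessors. Then
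\[
h(P,P')\le2\sum_j(E_P+E_{P'})\,h(P_j,P_j').
\]
\end{lemma}

\begin{proof}
(i) Bayes' formula says that $E_P[R(Y-E_{P'}[Y|\cG])|\cG]=0$, which is \eqref{bayes}. Now let
$Y$ run through the indicators of a countable generating algebra.

(ii) Put $M=(P+P')/2$, so that $dP=(1+g)dM$ and $dP'=(1-g)dM$ with $|g|\le1$. Then
\begin{equation}\label{g2}
E_Mg^2\le2E_M\big[1-\sqrt{1-g^2}\big]=2h(P,P').
\end{equation}
Comparing both conditional laws with the one under $M$, we see from (i) that their distance is
at most $2E_M[|g|\,|\,\cG_t]$. Since $P\le2M$, Doob's inequality gives the bound $32E_Mg^2$.

(iii) Now let $M$ be the law with kernels $M_j=(P_j+P_j')/2$. Relative entropy is at most the
$\chi^2$-divergence, so \eqref{g2} bounds $D(P_j|M_j)$ and $D(P_j'|M_j)$ by $2h(P_j,P_j')$.
Moreover,
\[
h(P,P')\le2h(P,M)+2h(P',M)\le D(P|M)+D(P'|M).
\]
The chain rule for relative entropy finishes the proof.
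\end{proof}

\subsection{Shifting a L\'evy process}

\begin{lemma}\label{shift}
Consider a L\'evy process in $\mR^d$ satisfying one of the alternatives in \Hy4, with $d$ in
place of $m$. For $x\in\mR^d$ and $0<t\le1$ there are two copies $Z,Z'$ of it and an event
$\Gamma$ such that
\[
P(\Gamma^c)\le Ct^{-1/\beta}|x|,
\]
and on $\Gamma$ the path $x+Z_s-Z_s'$ is bounded by $|x|$ and vanishes for $s\ge t$.

If the process is rotationally symmetric and stable of index $\beta<2$, the coupling depends
measurably on $x$ and also satisfies
\[
E\sup_s|Z_s-Z_s'|\le(1+d)|x|,\qquad \inf_{|x|\le r}P(\Gamma)>0\quad\text{for all }r,t.
\]
\end{lemma}

We call this the \emph{shift of $x$ with window $t$}.

\begin{proof}
Suppose first that the Gaussian part is nondegenerate. Its law and the translate of this law
by $s\mapsto x(s\wedge t)/t$ differ by at most $C|x|t^{-1/2}$ in total variation, by the
Cameron--Martin formula. Take a maximal coupling of these two laws and use the same jumps in
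both copies.

In the other case let $Q_j=[2^j,2^{j+1})^d$. For all integers $j\le j_0$, the L\'evy measure
dominates $\lambda_j=c2^{-j\beta}$ times the uniform law on $Q_j$. In the stable case we may
take $j_0=\infty$. The cubes are disjoint, so the jump measure of $Z$ is a superposition of
independent Poisson measures with these intensities and an independent remainder. Let $J$ be
the largest $j$ whose Poisson measure has an atom in $(0,t]$. It is finite almost surely, and
\[
E2^{-J}\le2^{-j_0}+\sum_{j<j_0}2^{-j}e^{-\lambda_{j+1}t}\le Ct^{-1/\beta}.
\]
Let $y$ be the size of the first jump in the $J$th measure. Given everything else, $y$ is
uniform on $Q_J$. Replace it by the point $y'\in Q_J$ congruent to $y+x$ modulo
$2^J\mathbb Z^d$. This preserves the uniform law, so the resulting process $Z'$ is a copy of
$Z$. Put $\Gamma=\{y'=y+x\}$. Then
\[
P(\Gamma^c|J)\le\sqrt d\,|x|2^{-J},\qquad |y'-y|\le\sqrt d\,2^J.
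\]
All the assertions follow. For the last one, note that $J$ is unbounded above when
$j_0=\infty$.
\end{proof}

\section{Reduction of the signal}\label{red}

We first recall the invariant manifold. We then measure, without a spectral gap, how much the
fast initial value influences the state and the observation.

\subsection{The random invariant manifold}
Assume \Hy3. Extend the noises to processes with independent stationary increments on $\mR$,
independent of $z_0$, and let $\theta_t$ be the shift of their increments. The stationary
process
\[
\zeta_t=\sigma_1\e^{-1/\alpha}\int_{-\infty}^te^{A(t-s)/\e}dL_s^\alpha
\]
has an integrable marginal law which does not depend on $\e$. The following is essentially
\cite[Section 3]{Q}. We include the Lyapunov--Perron argument because our hypotheses are
weaker.

\begin{proposition}\label{mani}
Assume \Hy1--\Hy3 and fix $0<\mu<\gamma-L_U$. For small $\e$ there is a function
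$F^\e(\omega,y)$ with the following properties.

{\rm(i)} It depends only on the noise at times $\le0$, is Lipschitz in $y$ with constant $C$,
and satisfies $|F^\e-\zeta_0|\le\|U\|_\infty/\gamma$.

{\rm(ii)} A solution that starts on its graph solves, for $t\ge0$, the reduced system
\begin{equation}\label{reduced}
u_t=F^\e(\theta_t\omega,v_t),\qquad dv_t=\big(Bv_t+V(z_t)\big)dt+\sigma_2dL_t+\Sigma\,dW_t.
\end{equation}

{\rm(iii)} For each solution $z$ there is exactly one solution $\tilde z$ that starts on the
graph and has $\sup_{t\ge0}e^{\mu t/\e}|z_t-\tilde z_t|<\infty$. It satisfies
\begin{equation}\label{track}
|z_t-\tilde z_t|\le\Xi\,e^{-\mu t/\e},\qquad \Xi:=C(1+|u_0|+|\zeta_0|)\ge1.
\end{equation}
\end{proposition}

\begin{proof}
The noise is additive, so we argue path by path. Let $K$ be the sum of $\|B\|$ and the
Lipschitz constant of $V$. The continuous functions $x:(-\infty,0]\to\mR^n$ bounded by
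$\|U\|_\infty/\gamma$ form a complete space for the distance given by
$\|x\|=\sup_te^{\mu t/\e}|x_t|$. Let $v[x,y]$ solve the slow equation backwards, with
$u=x+\zeta$ and $v_0=y$. Gronwall's inequality gives
\[
\|v[x,y]-v[x',y']\|\le|y-y'|+\frac{\e K}{\mu-\e K}\|x-x'\|.
\]
The map
\[
(\mathcal I_yx)_t=\e^{-1}\int_{-\infty}^te^{A(t-s)/\e}U\big(x_s+\zeta_s,v[x,y]_s\big)ds
\]
preserves the space, and
\[
\|\mathcal I_yx-\mathcal I_{y'}x'\|\le
\frac{L_U}{\gamma-\mu}\big((1+C\e)\|x-x'\|+|y-y'|\big).
\]
For small $\e$ it has a unique fixed point $x$, and $F^\e(\omega,y)=\zeta_0+x_0$ satisfies
(i). The graph consists exactly of the values at time $0$ of the solutions on $(-\infty,0]$
for which $u-\zeta$ is bounded. This description gives (ii).

For (iii), use the same weighted norm on $[0,\infty)$. The difference $Z=(X,Y)=\tilde z-z$
has the required properties if and only if it is a fixed point of $Z\mapsto(\bar X,\bar Y)$,
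where
\begin{align*}
\bar Y_t&=-\int_t^\infty\big[BY_s+V(z_s+Z_s)-V(z_s)\big]ds,\\
\bar X_t&=e^{At/\e}\big(F^\e(\omega,v_0+\bar Y_0)-u_0\big)
 +\e^{-1}\int_0^te^{A(t-s)/\e}\big[U(z_s+Z_s)-U(z_s)\big]ds.
\end{align*}
This map has Lipschitz constant at most $L_U/(\gamma-\mu)+C\e<1$. It sends $0$ to a function
of norm at most $|F^\e(\omega,v_0)-u_0|$. This proves (iii).
\end{proof}

\subsection{Coupled solutions}\label{coupled}
In the rest of this section \Hy3 is not assumed. Let $K_t(z,\cdot)$ be the law of
$((w_s)_{s\le t},z_t)$ when $z_0=z$, and put
\[
h_t(z,z')=h\big(K_t(z,\cdot),K_t(z',\cdot)\big).
\]
By the Markov property, $h_t$ is nonincreasing in $t$.

Substitute $dW=dw-H(z)dt$ in the slow equation, and let $w$ be a Brownian motion independent
of the other noises. We call this the reference system. By Girsanov's theorem, weighting it by
\begin{equation}\label{chi}
\chi_t=\exp\Big(\int_0^tH(z_s)\cdot dw_s-\frac12\int_0^t|H(z_s)|^2ds\Big)
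\end{equation}
restores the law of \eqref{sys} on $[0,t]$.

We couple two solutions $z,z'$ of the reference system, with deterministic initial values,
under a measure $\mQ^0$. They share $w,\bar L^\alpha,\bar L$. A coupling $(L,L')$ of the slow
additive noises is drawn at time $0$. Time is divided into blocks of length $\ell\e$, with
$\ell$ fixed below. At the start of each block, a coupling of the increments of
$(L^\alpha,L^{\alpha\prime})$ over that block is drawn with fresh randomness. This coupling
may depend on the current value of $u-u'$. Its marginals do not, so both $(z,w)$ and $(z',w)$
have the reference law. Each draw enters the filtration when it is made.

Let $\mQ^*$ be $\mQ^0$ weighted by the stochastic exponential of
$\frac12\int(H(z)+H(z'))\cdot dw$. This density is a continuous martingale driven by $w$
alone. Hence under $\mQ^*$ the draws keep their conditional laws, and $\bar L^\alpha,\bar L$
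remain L\'evy processes in the filtration, with the same laws.

We claim that for every event $\Gamma$ and all $s,t\ge0$,
\begin{equation}\label{step}
h_{t+s}(z_0,z_0')\le\mQ^*(\Gamma^c)
+\mE^*\Big[1_\Gamma\Big(C\int_0^t|z_r-z_r'|\,dr+h_s(z_t,z_t')\Big)\Big].
\end{equation}
Indeed, $K_{t+s}(z_0,\cdot)$ and $K_{t+s}(z_0',\cdot)$ are the images, under one and the same
map, of $\chi_t\,d\mQ^0\,K_s(z_t,\cdot)$ and $\chi_t'\,d\mQ^0\,K_s(z_t',\cdot)$. Therefore
\begin{align*}
1-h_{t+s}(z_0,z_0')&\ge\mE^0\big[\sqrt{\chi_t\chi_t'}\,\big(1-h_s(z_t,z_t')\big)\big]\\
&=\mE^*\Big[\exp\Big(-\frac18\int_0^t|H(z_r)-H(z_r')|^2dr\Big)\big(1-h_s(z_t,z_t')\big)\Big].
\end{align*}
Since $H$ is bounded and Lipschitz, $|H(z)-H(z')|^2\le C|z-z'|$, and \eqref{step} follows.

Write $Z=(X,Y)=z-z'$ and
\[
a_s=X_0+\sigma_1\e^{-1/\alpha}(L_s^\alpha-L_s^{\alpha\prime}),\qquad
b_s=Y_0+\sigma_2(L_s-L_s').
\]
Let $\mE_0^*$ be conditional expectation given both draws at time $0$, and $\mE_L^*$ given the
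slow draw only. The term $\Sigma\,dw$ cancels in $Y$. Applying \eqref{int}, in the time scale
$s/\e$ for the fast equation, we find $C_0\ge1$, independent of $\ell$, such that
\begin{align}
\mE_0^*\sup_{s\le t}|X_s-a_s|&\le C_0\,\mE_0^*\Big(\frac1\e\int_0^t|Z_s|^2ds\Big)^{1/2},
 &&t\le\e,\label{X}\\
\mE_0^*\sup_{s\le t}|Y_s-b_s|&\le C_0\,\mE_0^*\Big[\int_0^t|X_s|ds
 +\sqrt t\sup_{s\le t}|Y_s|\Big],&&t\le1.\label{Y}
\end{align}
In \eqref{Y} we used that $G_2$ depends only on $v$.

Fix $\ell=(6C_0)^{-2}$. On the first block, $a$ and $b$ are known at time $0$. Adding
\eqref{X} and \eqref{Y} and absorbing, we get
\begin{equation}\label{XY}
\mE_0^*\sup_{s\le t}|Z_s-(a_s,b_s)|\le6C_0\sqrt{t/\e}\,\sup_{s\le t}|(a_s,b_s)|,
\qquad t\le\ell\e.
\end{equation}
To justify the absorption, first stop when $|Z|$ exceeds a given level, and then let the level
tend to infinity. The same inequalities hold on each later block, conditionally on the past.
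All fast couplings used below satisfy $\mE_L^*\sup|a|\le C|X_0|$ on a block. By induction over
the blocks, $\mE_L^*\sup_{s\le t}|Z_s|$ is therefore finite for every $t$.

\begin{lemma}\label{fast}
Under \Hy1 and \Hy2, the fast couplings can be chosen so that, for every slow coupling and all
$t\ge0$,
\[
\mE_L^*|X_t|\le Ce^{-ct/\e}|X_0|+C\,\mE_L^*\sup_{s\le t}|Y_s|.
\]
\end{lemma}

\begin{proof}
Consider one block, rescaled to $[0,\ell]$. Write $P,E$ for $\mQ^*$ and its expectation given
the past before the fast draw of this block. Let $x$ be the value of $X$ at the start of the
block, and $y$ the supremum of $|Y|$ over it. By \eqref{X} and the choice of $\ell$,
\[
E\big[\sup|X-a|\,\big|\,\text{draw}\big]\le
2C_0\Big(\int_0^\ell|a_r|^2dr\Big)^{1/2}+E[y\,|\,\text{draw}].
\]
Apply to $\sigma_1L^\alpha$ the shift of $x$ with window $s\le\ell$, and let $\Gamma$ be its
event. Lemma \ref{shift} gives $C_1\ge1$, independent of $s$, with
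\begin{equation}\label{blk}
E\sup|X|\le C_1|x|+Ey,\qquad E[|X_\ell|;\Gamma]\le C_1\sqrt s\,|x|\,P(\Gamma)+Ey.
\end{equation}
For the synchronous coupling $L^{\alpha\prime}=L^\alpha$ the first inequality also holds. In
that case the argument for \eqref{mom} gives $E|X_\ell|\le e^{-\gamma\ell}|x|+C$. Thus there
are $q_0<1$ and $r_2\ge1$ such that $E|X_\ell|\le q_0|x|$ for $|x|>r_2$.

Choose further constants in this order:
\begin{itemize}
\item $s_1\le\ell$ with $C_1\sqrt{s_1}\le1/4$;
\item $r_1\le1$ such that $r_1P(\Gamma^c)\le|x|/4$ for all $x$ when the window is $s_1$;
\item $s_2\le\ell$ with $C_1\sqrt{s_2}\,r_2\le r_1/2$;
\item $p_0=\inf_{|x|\le r_2}P(\Gamma)>0$ for the window $s_2$, and $\eta=p_0r_1/(4C_1r_2)$.
\end{itemize}
Put $f(r)=\min(r,r_1)+\eta r$. For a shift coupling,
\[
Ef(|X_\ell|)\le E[|X_\ell|;\Gamma]+r_1P(\Gamma^c)+\eta E|X_\ell|.
\]
If $|x|\le r_1$, use the window $s_1$. The right side is then at most $\frac34|x|+2Ey$.
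If $r_1<|x|\le r_2$, use the window $s_2$. It is then at most
\[
\tfrac12r_1P(\Gamma)+r_1P(\Gamma^c)+\tfrac14p_0r_1+2Ey\le(1-p_0/4)r_1+2Ey.
\]
If $|x|>r_2$, use the synchronous coupling. Then
\[
Ef(|X_\ell|)\le r_1+\eta q_0|x|\le\frac{r_1+\eta q_0r_2}{r_1+\eta r_2}f(|x|).
\]
In all cases $Ef(|X_\ell|)\le qf(|x|)+2Ey$ with a fixed $q<1$. Iterate this over the complete
blocks before time $t$. On the last, incomplete block use the first inequality in \eqref{blk},
with both suprema taken up to time $t$. Since $\eta r\le f(r)\le2r$, the lemma follows.
\end{proof}

\subsection{The influence of the fast initial value}

\begin{theorem}\label{thH}
Assume \Hy1, \Hy2 and \Hy4, and let $\kappa=1/\min(\alpha,\beta)$. There is $\e_0>0$ such that
for $\e\le\e_0$, $0<t\le1$ and all $z=(u,v)$, $z'=(u',v')$,
\[
h_t(z,z')\le Ct^{-\kappa}\Big(|v-v'|+\big(\e+e^{-ct/\e}\big)|u-u'|\Big).
\]
\end{theorem}

\begin{proof}
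\emph{Step 1: times of order $\e$.} Define $h^\delta_t$ like $h_t$, after adding to $z_t$ an
independent centered Gaussian vector with covariance $\delta^2I$. The proof of \eqref{step}
applies to $h^\delta$ without change. Put
\[
M^\delta(t)=\sup_{z\ne z'}\frac{h_t^\delta(z,z')}{|z-z'|}.
\]
The formula for the Hellinger distance of two Gaussian laws gives $M^\delta(0)\le1/\delta$.

Let $t\le\ell\e$. Use the shift of $X_0$ with window $t/\e$ for the rescaled fast noise, and
the shift of $Y_0$ with window $t$ for $\sigma_2L$. Let $\Gamma$ be the intersection of their
events. Then $\mQ^*(\Gamma^c)\le Ct^{-\kappa}|Z_0|$. On $\Gamma$ we have $|(a,b)|\le|Z_0|$ and
$(a_t,b_t)=0$. Hence \eqref{step} and \eqref{XY} give
\[
M^\delta(t+s)\le Ct^{-\kappa}+6C_0\sqrt{t/\e}\,M^\delta(s),\qquad s\ge0.
\]
Fix $\ell_1\le\ell$ with $6C_0\sqrt{\ell_1}\le2^{-\kappa-1}$, and let
$S=\sup_{0<t\le\ell_1\e}t^\kappa M^\delta(t)$. The case $s=0$ shows that $S<\infty$. The case
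$s=t$ gives $S\le C+S/2$. So $S\le C$ uniformly in $\delta$. Let $\delta\to0$, and use first
lower semicontinuity and then the monotonicity of $h_t$. For each fixed $N_0$ we obtain
\begin{equation}\label{short}
h_t(z,z')\le C(N_0)\,t^{-\kappa}|z-z'|,\qquad 0<t\le2N_0\e.
\end{equation}

\emph{Step 2: a doubling inequality.} Now use the shift of $Y_0$ with window $t$ for
$\sigma_2L$, with event $\Gamma$, together with the fast couplings of Lemma \ref{fast}. Put
\[
d=|Y_0|+\e|X_0|,\qquad \bar y=\mE_L^*\sup_{s\le t}|Y_s|.
\]
Lemma \ref{fast} gives $\mE_L^*\int_0^t|X_s|ds\le C\e|X_0|+Ct\bar y$. So by \eqref{Y},
\[
\mE_L^*\sup_{s\le t}|Y_s-b_s|\le C\e|X_0|+C\sqrt t\,\bar y.
\]
On $\Gamma$ we have $|b|\le|Y_0|$ and $b_t=0$. If $t\le t_0$ with $t_0$ small, it follows that
on $\Gamma$ we have $\bar y\le Cd$, and then
\begin{gather*}
\mE_L^*|Y_t|\le C\e|X_0|+C\sqrt t\,d,\qquad
\mE_L^*|X_t|\le Ce^{-ct/\e}|X_0|+Cd,\\
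\mE_L^*\int_0^t|Z_s|ds\le Cd.
\end{gather*}
For $\varrho\in(0,1)$ let
\[
M(t)=\sup_{z\ne z'}\frac{h_t(z,z')}{\varrho|u-u'|+|v-v'|}.
\]
By \eqref{step} with $s=t\le t_0$,
\begin{equation}\label{double}
h_{2t}(z_0,z_0')\le Ct^{-\kappa}d
+CM(t)\Big((\sqrt t+\varrho)d+\big(\e+\varrho e^{-ct/\e}\big)|X_0|\Big),
\end{equation}
where $C$ does not depend on $\varrho$.

\emph{Step 3: induction over scales.} For $\e\le\varrho$, \eqref{double} implies
\[
M(2t)\le Ct^{-\kappa}+C\big(\sqrt t+\varrho+\e/\varrho+e^{-ct/\e}\big)M(t).
\]
Choose $\varrho$ and $t_0$ small, $N_0$ large, and then $\e_0$ small, so that the coefficient
of $M(t)$ is at most $2^{-\kappa-1}$ for $N_0\e\le t\le t_0$. For these $t$,
\[
(2t)^\kappa M(2t)\le C+\tfrac12t^\kappa M(t).
\]
Starting from \eqref{short}, induction gives $M(t)\le Ct^{-\kappa}$ on $(0,t_0]$. Inserting
this in \eqref{double} proves the theorem for times up to $2t_0$. For later times use
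monotonicity and $e^{-ct_0/\e}\le C\e$.
\end{proof}

\section{Approximate filters on the half-line}\label{fil}

We now turn the estimates of Section \ref{red} into estimates for filters. We use weakly
right-continuous versions of the filters \cite[Chapter 2]{BC}. The distances below are lower
semicontinuous, so suprema over time reduce to countable sets.

\subsection{The filter along the tracking solution}
Assume \Hy3 and $\Sigma=0$. Then $W$ is independent of $z$ and of the solution $\tilde z$ in
Proposition \ref{mani}. Define $\tilde\chi_t$ by \eqref{chi} with $\tilde z$ in place of $z$.
The reduced filter of \cite{Q} is
\[
\tilde\Pi^\e_t(\Phi)=
\frac{\mE^\e[\Phi(\tilde z_t)\tilde\chi_t\,|\,\cW_t]}{\mE^\e[\tilde\chi_t\,|\,\cW_t]},
\]
where $\mE^\e$ is expectation under $\chi_t^{-1}d\mQ$. We write
$\|\Phi\|_{C_b^1}=\|\Phi\|_\infty+\|\nabla\Phi\|_\infty$.

\begin{theorem}\label{thA}
Assume \Hy1--\Hy3, $\Sigma=0$, and $\mE|u_0|^p<\infty$ for some $p>1$. Let $L$ be any L\'evy
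process and let $0<\mu<\gamma-L_U$. Then for small $\e$ and all $\tau\ge0$,
\[
\mE\sup_{t\ge\tau}\ \sup_{\|\Phi\|_{C_b^1}\le1}|\Pi^\e_t(\Phi)-\tilde\Pi^\e_t(\Phi)|^p
\le C\big(e^{-p\mu\tau/\e}+\e^{p/2}\big),
\]
with $C$ independent of $\tau$ and $\e$.
\end{theorem}

\begin{proof}
Put $\Delta_t=H(\tilde z_t)-H(z_t)$. By \eqref{track} and the boundedness of $H$,
\[
\mathcal E:=\int_0^\infty|\Delta_t|^2dt
\le C\int_0^\infty\min\big(1,\Xi^2e^{-2\mu t/\e}\big)dt\le C\e(1+\log\Xi).
\]
Let $R=\exp(\int_0^\infty\Delta\cdot dW-\mathcal E/2)$. The ratio $\tilde\chi_t/\chi_t$ is the
conditional expectation of $R$ given $z,\tilde z$ and $(W_s)_{s\le t}$. Thus, for every $t$,
$\tilde\Pi_t^\e$ is the conditional law of $\tilde z_t$ given $\cW_t$ under the single
probability measure $R\,d\mQ$.

Given $z$ and $\tilde z$, $\log R$ is Gaussian with mean $-\mathcal E/2$ and variance
$\mathcal E$. Using $|R-1|\le|\log R|(1+R)$, we get
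\begin{equation}\label{R}
\mE|R-1|^p\le C\,\mE\big[\mathcal E^{p/2}e^{C\mathcal E}\big]
\le C\e^{p/2}\,\mE\big[(1+\log\Xi)^{p/2}\,\Xi^{C\e}\big]\le C\e^{p/2}
\end{equation}
for small $\e$, because $\mE\,\Xi<\infty$.

Compare both filters with $\mE[\Phi(\tilde z_t)|\cW_t]$. By \eqref{track} and Lemma
\ref{post}(i), simultaneously for all $\|\Phi\|_{C_b^1}\le1$,
\[
|\Pi^\e_t(\Phi)-\tilde\Pi^\e_t(\Phi)|\le
e^{-\mu t/\e}\,\mE[\Xi\,|\,\cW_t]+2\,\mE[|R-1|\,|\,\cW_t].
\]
Since $\zeta_0$ is integrable and independent of $w$, we have
$\mE[\Xi|\cW_t]\le C(1+\mE[|u_0|\,|\,\cW_t])$. Doob's inequality and \eqref{R} complete the
proof.
\end{proof}

\begin{remark}
The variable $\Xi$ has no moment of order $\alpha$, and the proof needs only its first moment.
The statement in \cite{Q} also admits correlated observation noise. In that case $\tilde z$
depends in general on the future of $W$, so the integral in $\tilde\chi$ is not an It\^o
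integral. We treat $\Sigma\neq0$ only for the filters below.
\end{remark}

\subsection{Non-anticipating reduced filters}
Fix $\tau\in(0,1]$ and times $0=t_1<\dots<t_N$ with $t_{k+1}-t_k\ge\tau$. Let $\Lambda(v,du)$
be a Markov kernel from $\mR^m$ to $\mR^n$, possibly depending on $\e$, with
\[
m_\Lambda=\sup_v\int|u|\,\Lambda(v,du)<\infty.
\]
Let $(\hat z,\hat w)$ have the same initial law and the same equations as $(z,w)$, except that
immediately after each $t_k$ the fast component is replaced by a fresh sample from
$\Lambda(\hat v_{t_k},\cdot)$. Thus $\hat z_{t_k}$ denotes the value before the replacement.

The conditional law of $\hat z_t$ given $(\hat w_s)_{s\le t}$ is a function of that path. Let
$\hat\Pi_t^\e$ be this function evaluated at the true observation $w$. This makes sense
because $H$ is bounded, so that on $[0,t]$ both observations have laws equivalent to Wiener
measure. Put
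\[
I=\bigcup_{k<N}[t_k+\tau,t_{k+1}]\ \cup\ [t_N+\tau,\infty).
\]

\begin{theorem}\label{thB}
Assume \Hy1, \Hy2 and \Hy4. With $\kappa$ and $\e_0$ as in Theorem \ref{thH}, for $\e\le\e_0$,
\[
\mE\sup_{t\in I}\|\Pi_t^\e-\hat\Pi_t^\e\|_{TV}^2\le
C\big(1+m_\Lambda+\mE|u_0|\big)\,N\,\tau^{-\kappa}\big(\e+e^{-c\tau/\e}\big).
\]
The constants do not depend on $\e,N,\tau,(t_k),\Lambda$ or the law of $z_0$.
\end{theorem}

\begin{proof}
Let $\xi_0=z_0$. Let $\xi_{2k-1}$ consist of $z_{t_k+\tau}$ and the increments of $w$ on
$[t_k,t_k+\tau]$. Let $\xi_{2k}$ consist of the path of $z$ and the increments of $w$ on the
$k$th interval of $I$. Let $P$ be the law of $(\xi_0,\dots,\xi_{2N})$, and $\hat P$ the
corresponding law for $(\hat z,\hat w)$.

The kernels with even index are the same for $P$ and $\hat P$. If $(u,v)$ is the state at time
$t_k$, the kernels with index $2k-1$ are
\[
K_\tau((u,v),\cdot)\qquad\text{and}\qquad\int\Lambda(v,du')\,K_\tau((u',v),\cdot).
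\]
By convexity and Theorem \ref{thH}, the value of $h$ on this pair is at most
\[
C\tau^{-\kappa}\big(\e+e^{-c\tau/\e}\big)(|u|+m_\Lambda).
\]
By \eqref{mom}, the mean of $|u_{t_k}|$ is at most $\mE|u_0|+m_\Lambda+C$ in both models. So
Lemma \ref{post}(iii) yields
\begin{equation}\label{joint}
h(P,\hat P)\le C\big(1+m_\Lambda+\mE|u_0|\big)N\tau^{-\kappa}\big(\e+e^{-c\tau/\e}\big).
\end{equation}
The sequence $(\xi_j)$ determines the whole observation path and all $z_t$ with $t\in I$.
Apply Lemma \ref{post}(ii) with the observation filtration and $Z_t=z_t$.
\end{proof}

Two choices are of particular interest. Under \Hy3, take $N=1$ and let $\Lambda(v,\cdot)$ be
the law of $F^\e(\cdot,v)$. By Proposition \ref{mani}, $F^\e$ is independent of the future
noise and $m_\Lambda\le C$. Then $\hat\Pi^\e$ is the filter of the reduced system
\eqref{reduced} with slow initial value $v_0$. We call it the \emph{causal manifold filter}.

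Without \Hy3, take $t_k=(k-1)\tau$ and $\Lambda(v,\cdot)=\delta_0$. The slow marginals $\pi_k$
of $\hat\Pi^\e_{k\tau}$ start from the law of $v_0$ and obey the closed recursion
\begin{equation}\label{rec}
\pi_{k+1}(\psi)=\frac{\int\pi_k(dv)\,\mE^0_{(0,v)}[\psi(v_\tau)\chi_\tau\,|\,w]}
{\int\pi_k(dv)\,\mE^0_{(0,v)}[\chi_\tau\,|\,w]}.
\end{equation}
Here $\mE^0_{(0,v)}$ refers to the reference system started at $(0,v)$, and $w$ is set equal
to the increments observed on $[k\tau,(k+1)\tau]$. Theorem \ref{thB} gives the following.

\begin{corollary}\label{cor}
Assume \Hy1, \Hy2 and \Hy4, fix $\tau\in(0,1]$, and let $\e$ be small.

{\rm(i)} If \Hy3 also holds, the causal manifold filter satisfies
\[
\mE\sup_{t\ge\tau}\|\Pi^\e_t-\hat\Pi^\e_t\|_{TV}^2\le C_\tau\e.
\]

{\rm(ii)} For every $N$, the recursion \eqref{rec} satisfies
\[
\mE\max_{k\le N}\|\mQ(v_{k\tau}\in\cdot\,|\cW_{k\tau})-\pi_k\|_{TV}^2\le C_\tau N\e.
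\]
\end{corollary}

\begin{remark}
In Lemma \ref{post}(ii) one may take for $Z_t$ the whole path $(z_s)_{s\in I}$. So Theorem
\ref{thB} also holds for smoothing and prediction on $I$.
\end{remark}

\begin{remark}
Let $g$ be a bounded Lipschitz scalar function with $g\ge2\sigma_1>0$. The fast noise
$g(z)dL^\alpha$ has the same generator as
$\sigma_1dL^\alpha+(g^\alpha-\sigma_1^\alpha)^{1/\alpha}(z)\,d\bar L^\alpha$. Thus the form
\eqref{sys} includes such purely multiplicative noise.
\end{remark}

\section{Optimality}\label{opt}

In this section we show that the orders in Theorems \ref{thA} and \ref{thB} are attained, and
that \Hy4 cannot be omitted. In the examples $n=l=1$, $\sigma_1=1$, and $U,G_1,G_2,\Sigma$
vanish, so that $F^\e=\zeta_0$. For a standard normal variable $\mathcal N$ we use
\begin{equation}\label{sign}
\mE\sgn(x+\mathcal N)=\sqrt{2/\pi}\,x+O(|x|^3).
\end{equation}

\subsection{The order $\sqrt{N\e}$}

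\begin{proposition}
{\rm(i)} There are a system satisfying \Hy1--\Hy4 and a kernel with $m_\Lambda=1$ such that,
for $t_k=k-1$ and $N\e\le c$,
\[
\mE\|\Pi_N^\e-\hat\Pi_N^\e\|_{TV}\ge c\sqrt{N\e}.
\]

{\rm(ii)} There is a system satisfying \Hy1--\Hy4 whose causal manifold filter has
$\mE\|\Pi_1^\e-\hat\Pi_1^\e\|_{TV}\ge c\sqrt\e$ for small $\e$.
\end{proposition}

\begin{proof}
Take $m=1$, $A=-1$, $V=0$ and $H(z)=\tanh u$. Let $\sigma_2L$ be a standard Brownian motion,
let $v_0=\pm3$ with equal probabilities, and put $\Phi(z)=\sgn v$.

(i) Let $B=1$, $u_0=0$ and $\Lambda(v,\cdot)=\delta_{\sgn v}$. In the true model $w$ is
independent of $v$, so $\Pi_N^\e(\Phi)=0$. The martingale $e^{-t}v_t-v_0$ has variance at most
$1/2$. Hence $v$ changes sign with probability at most $1/18$, and
$\mE[\sgn v_k\sgn v_N]\ge8/9$.

Now work under the law $\hat P$ of the reduced model. Put
\[
I_k=\int_0^1\tanh\hat u_{k+\e s}\,ds,\qquad \xi=\sgn\sum_{k=0}^{N-1}(w_{k+\e}-w_k).
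\]
The fast noise is symmetric, and $\tanh$ is odd and strictly increasing. So the conditional
mean of $I_k$ given $v$ is $c_1\sgn v_k$, with $c_1>0$ independent of $\e$ and $k$. Given the
signal, the sum defining $\xi$ is Gaussian with mean $\e\sum I_k$ and variance $N\e$. By
\eqref{sign},
\[
E_{\hat P}|\hat\Pi_N^\e(\Phi)|\ge E_{\hat P}[\xi\sgn v_N]\ge c\sqrt{N\e}-C(N\e)^{3/2}.
\]
For $0\le Y\le1$ we have $E_{\hat P}Y\le2E_PY+4h(P,\hat P)$, because
$y^2\le2x^2+2(x-y)^2$. Apply this to $Y=|\hat\Pi_N^\e(\Phi)|$. By \eqref{joint},
$h(P,\hat P)\le CN\e$, and (i) follows.

(ii) Let $B=-1$ and $u_0=\sgn v_0$. Now the reduced observation is independent of $v$, so
$\hat\Pi_1^\e(\Phi)=0$. Since $\mE[\sgn v_0\sgn v_1]>0$, the computation above with $N=1$,
made in the true model, gives $\mE|\Pi_1^\e(\Phi)|\ge c\sqrt\e$.
\end{proof}

\subsection{A slow variable that remembers the initial layer}

\begin{proposition}
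There are a system satisfying \Hy1--\Hy3, with $L=0$, $\Sigma=0$, $B=-I$, bounded $V$ and
deterministic $z_0$, and a function $\Phi\in C_b^1$, such that for $T=3\log(1/\e)$
\begin{gather}
\liminf_{\e\to0}\ \e^{-1/2}\,\mE|\Pi_T^\e(\Phi)-\tilde\Pi_T^\e(\Phi)|>0,\label{low1}\\
\liminf_{\e\to0}\ \mE|\Pi_T^\e(\Phi)-\hat\Pi_T^\e(\Phi)|>0,\label{low2}
\end{gather}
where $\hat\Pi^\e$ is the causal manifold filter.
\end{proposition}

\begin{proof}
Let $A=-4$, $g(u)=\max(-1,\min(u-1,1))$ and $\varsigma(x)=\max(-2,\min(x,2))$. Let $v=(x,y)$
start at the origin and solve
\[
\dot x=-x+2\varsigma(x)+g(u),\qquad \dot y=-y+2\varsigma(y)+\varsigma(x)^+.
\]
Take $\Phi=\phi(y)$ with $\phi\in C_b^1$, $0\le\phi\le1$, $\phi(0)=0$ and $\phi=1$ on
$[1,\infty)$. The sensor is $H(u)=\sin(\lambda u+\vartheta)$. The numbers
$u_0,\lambda,\vartheta$ are chosen below. By scaling, all values of $\e$ can be realized on
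one probability space, with
\[
u_{\e s}=\check u_s=e^{-4s}u_0+\eta_s,\qquad \zeta_{\e s}=\check\zeta_s=e^{-4s}\zeta_0+\eta_s.
\]
Here $\eta$ is a stable Ornstein--Uhlenbeck process started at $0$ and independent of
$\zeta_0$.

\emph{Step 1: the event to be remembered.} Put $S_s=\int_0^sg(\check u_r)dr$,
$D=\{\sup_sS_s>0\}$ and $q=\mQ(D)$. Define $\hat D$ and $\hat q$ in the same way from
$\check\zeta$. Then $\hat q\ge\mQ(\zeta_0>1)>0$.

The law of $\zeta_0$ is symmetric with full support, so $\mE g(\zeta_0)<0$. By the ergodic
theorem and the monotonicity of $g$, there is a random $s_0$ such that $S_s\le0$ for all
$s\ge s_0$ and all $u_0\le0$. For sufficiently negative $u_0$, also $g(\check u_s)\le0$ on
$[0,s_0]$. Hence $q\to0$ as $u_0\to-\infty$. Fix $u_0$ with $q<\hat q$.

\emph{Step 2: $\Phi(z_T)\to1_D$ almost surely.} Until $|x|$ reaches $2$ we have
$\dot x=x+g(u)$, and integration by parts gives
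\[
x_{\e s}=\e S_s+\e^2\int_0^se^{\e(s-r)}S_r\,dr.
\]
Once $x$ reaches $-2$ it stays at or below $-2$. So on $D^c$ we have $x\le0$ and $y=0$
forever.

On $D$, the formula shows that $x_{\e s}/\e\to S_s$ locally uniformly. So there are random
$s_1,c_2>0$ with $y_{\e s_1}\ge c_2\e^2$ for small $\e$. Since $\dot y\ge y$ when
$0\le y\le2$, we get $y_T\ge\min(2,c_2\e^2e^{T-\e s_1})\ge1$ for small $\e$.

In the same way $\Phi(\hat z_T)\to1_{\hat D}$, where $\hat z$ starts at $(\zeta_0,0,0)$.

\emph{Step 3: the observation does not reveal these events.} We claim that
\[
\mE|\mQ(D'|\cW_T)-\mQ(D')|\to0\qquad\text{for every }D'\in\sigma(\zeta_0,\eta).
\]
By approximation we may assume $D'\in\sigma(\zeta_0,\eta_s:s\le K)$ for some $K$. The process
$\eta^K_s=(\eta_s-e^{-4(s-K)}\eta_K)1_{s\ge K}$ is independent of $D'$. Replacing $\check u$
by $\eta^K$ in the observation therefore makes the observation independent of $D'$. By the
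Cameron--Martin formula, this changes the joint law of $(1_{D'},w)$ in total variation by at
most
\[
\mE\min\Big\{1,\Big(\e\int_0^\infty|H(\check u_s)-H(\eta^K_s)|^2ds\Big)^{1/2}\Big\}.
\]
The integral is finite almost surely, so this tends to $0$ and the claim follows.

Both $\tilde z$ and $\hat z$ have fast component $\zeta$. So both reduced filters are
conditional laws under the measure $R\,d\mQ$ from the proof of Theorem \ref{thA}. Combining
Step 2, the claim, \eqref{track}, \eqref{R} and Lemma \ref{post}(i), we obtain in probability
\[
\Pi_T^\e(\Phi)\to q,\qquad\tilde\Pi_T^\e(\Phi)\to q,\qquad\hat\Pi_T^\e(\Phi)\to\hat q.
\]
This proves \eqref{low2}.

\emph{Step 4: choice of the sensor.} If $\check u\ge2$ on $[1,3]$, then $S_3\ge1$. Hence
$\mQ(D\,|\,\check u_1>r)\to1$ as $r\to\infty$. Since $q<1$, the event $D$ is not independent
of $\check u_1$. So there is $\lambda\neq0$ for which
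$k_1(s)=\mE[(1_D-q)e^{i\lambda\check u_s}]$ does not vanish at $s=1$. Put
$k_2(s)=\mE\exp(i\lambda e^{-4s}(\zeta_0-u_0))$, so that $|k_2(s)|<1$. By independence,
\[
j(s):=\mE\big[(1_D-q)\big(H(\check\zeta_s)-H(\check u_s)\big)\big]
=\operatorname{Im}\big[e^{i\vartheta}k_1(s)(k_2(s)-1)\big].
\]
Choose $\vartheta$ with $j(1)>0$. By continuity, $j>0$ on some interval $[1,1+r]$.

Let $\xi=\sgn(w_{\e(1+r)}-w_\e)$. By \eqref{bayes} and \eqref{track},
\[
\mE\big[\xi\big(\tilde\Pi_T^\e(\Phi)-\Pi_T^\e(\Phi)\big)\big]
=\mE\big[\xi(R-1)\big(\Phi(\tilde z_T)-\tilde\Pi_T^\e(\Phi)\big)\big]+o(\sqrt\e).
\]
Here $\|R-1\|_{L^2}\le C\sqrt\e$, and the last factor tends to $1_D-q$ in $L^2$. So the right
side equals $\mE[\xi(R-1)(1_D-q)]+o(\sqrt\e)$.

Given $(\zeta_0,\eta)$, the increment defining $\xi$ is Gaussian with variance $\e r$. Its
mean is $\e\int_1^{1+r}H(\check u_s)ds$ under $\mQ$ and $\e\int_1^{1+r}H(\check\zeta_s)ds$
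under $R\,d\mQ$. By \eqref{sign},
\[
\mE[\xi(R-1)(1_D-q)]=\sqrt{\frac{2\e}{\pi r}}\int_1^{1+r}j(s)\,ds+O(\e^{3/2}).
\]
Since $|\xi|\le1$, this proves \eqref{low1}.
\end{proof}

\section{Conclusions}\label{con}

Under \Hy1--\Hy3 and with independent observation noise, the filter of \cite{Q} has error of
order $\sqrt\e$ on the whole half-line after the initial layer, in $L^p$ whenever $p>1$ and
$u_0\in L^p$. On this time range the order cannot be improved, even for a deterministic
initial state. Under \Hy1, \Hy2 and \Hy4, keeping only the slow marginal at $N$ separated
times costs $O(\sqrt{N\e})$ in total variation outside the layers, and this order is also
attained. Without \Hy4, the causal manifold filter can fail after a time of order
$\log(1/\e)$.

The recursion \eqref{rec} stores only a measure on $\mR^m$, but each of its steps still
involves the fast equation. We have not treated slow noise whose coefficient depends on the
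fast variable, where \eqref{Y} is no longer available.

\begin{thebibliography}{99}

\bibitem{BC} A. Bain and D. Crisan, \emph{Fundamentals of Stochastic Filtering}, Springer, 2009.

\bibitem{BNP} R. Beeson, N. S. Namachchivaya and N. Perkowski, Quantitative convergence of the
filter solution for multiple timescale nonlinear systems with coarse-grain correlated noise,
arXiv:2011.12801.

\bibitem{BK} A. Budhiraja and H. J. Kushner, Robustness of nonlinear filters over the infinite
time interval, \emph{SIAM J. Control Optim.}, 36(1998)1618--1637.

\bibitem{CvH} P. Chigansky and R. van Handel, Model robustness of finite state nonlinear
filtering over the infinite time horizon, \emph{Ann. Appl. Probab.}, 17(2007)688--715.

\bibitem{COC} J. M. C. Clark, D. L. Ocone and C. Coumarbatch, Relative entropy and error bounds
for filtering of Markov processes, \emph{Math. Control Signals Systems}, 12(1999)346--360.

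\bibitem{Eb} A. Eberle, Reflection couplings and contraction rates for diffusions,
\emph{Probab. Theory Related Fields}, 166(2016)851--886.

\bibitem{FLD} H. Fu, X. Liu and J. Duan, Slow manifolds for multi-time-scale stochastic
evolutionary systems, \emph{Comm. Math. Sci.}, 11(2013)141--162.

\bibitem{HMS} M. Hairer, J. C. Mattingly and M. Scheutzow, Asymptotic coupling and a general
form of Harris' theorem with applications to stochastic delay equations, \emph{Probab. Theory
Related Fields}, 149(2011)223--259.

\bibitem{INPY} P. Imkeller, N. S. Namachchivaya, N. Perkowski and H. C. Yeong, Dimensional
reduction in nonlinear filtering: a homogenization approach, \emph{Ann. Appl. Probab.},
23(2013)2290--2326.

\bibitem{Ja} T. S. Jayram, Hellinger strikes back: a note on the multi-party information
complexity of AND, in \emph{APPROX-RANDOM 2009}, Springer, 562--573.

\bibitem{KLS} M. L. Kleptsina, R. Sh. Liptser and A. P. Serebrovski, Nonlinear filtering
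problem with contamination, \emph{Ann. Appl. Probab.}, 7(1997)917--934.

\bibitem{LS} R. Sh. Liptser and A. N. Shiryayev, \emph{Theory of Martingales}, Kluwer, 1989.

\bibitem{LW} D. Luo and J. Wang, Refined basic couplings and Wasserstein-type distances for
SDEs with L\'evy noises, \emph{Stochastic Process. Appl.}, 129(2019)3129--3173.

\bibitem{Q} H. Qiao, Effective filtering for multiscale stochastic dynamical systems driven by
L\'evy processes, arXiv:1810.10370.

\bibitem{Q2} H. Qiao, Effective filtering for multiscale stochastic dynamical systems in
Hilbert spaces, arXiv:1804.06204.

\bibitem{QZD} H. Qiao, Y. Zhang and J. Duan, Effective filtering on a random slow manifold,
\emph{Nonlinearity}, 31(2018)4649--4666.

\bibitem{SS} B. Schmalfu{\ss} and K. R. Schneider, Invariant manifolds for random dynamical
systems with slow and fast variables, \emph{J. Dynam. Differential Equations},
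20(2008)133--164.

\bibitem{Wa} F.-Y. Wang, Coupling for Ornstein--Uhlenbeck processes with jumps,
\emph{Bernoulli}, 17(2011)1136--1158.

\bibitem{YY} Q.-C. Yang and K. Yin, Strong and weak convergence rates for slow-fast system
driven by multiplicative L\'evy noises, arXiv:2603.03974.

\bibitem{ZZ} Q. Zhang and Y. Zhou, Dimension reduction in nonlinear filtering of multiscale
stochastic volatility from block realized measures, arXiv:2611.36265.

\bibitem{ZQD} Y. Zhang, H. Qiao and J. Duan, Effective filtering analysis for non-Gaussian
dynamic systems, arXiv:1803.07380.

\end{thebibliography}
\end{document}
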